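# Spurious cycles in Delaunay-type complexes built by local PCA on closed manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N$ points be drawn independently from a positive Lipschitz density on a smooth closed connected $d$-manifold $S\subset\mathbb R^D$, $d\ge2$. We study the complex of [1], which glues Delaunay stars computed in local PCA planes. The number $k$ of neighbors may range from the logarithmic value proposed there up to $o(\sqrt N)$. We assume that $S$ is a round sphere or that its umbilic points form a null set, which covers every analytic $S$.

For $d=2$ the complex has, with probability tending to one, the homotopy type of $S$ with extra spheres attached. Their number is asymptotically Poisson, with mean at least $3/4$ of the Willmore energy of $S$. So the Betti numbers are correct with limiting probability at most $e^{-3\pi}<10^{-4}$. For $d\ge3$ the number of spurious cycles is at least of order $N^{1-2/d}$. Both bounds persist if the true tangent planes are supplied.

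We also treat the unweighted tangential Delaunay complex. For a surface in $\mathbb R^3$ with its true tangent planes, it is homeomorphic to $S$ with limiting probability $\exp(-\mu\int_S(\kappa_1-\kappa_2)^2)$, where $\kappa_1,\kappa_2$ are the principal curvatures and $\mu>0$ is universal.

## 1 Introduction

### 1.1 Support estimation from local triangulations

A submanifold can be estimated by triangulating the sample near each observation, in an approximate tangent plane, and taking the union of the resulting stars. There are two main versions.

- **Projected stars.** The neighbors of a point are projected on the plane, and their ordinary Delaunay complex is computed. Local triangulations of this kind appear for surfaces in [10]. In [1] the plane comes from a PCA of about $\frac32\ln N/|\ln(1-2^{-d})|$ neighbors, and only simplices of the ambient Delaunay complex are kept. That paper asks whether the estimated Betti numbers converge.
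- **Tangential stars.** The Voronoi cell of the point is cut by the plane. This gives the tangential Delaunay complex [6, 7, 9].

### 1.2 Inconsistent stars and topological properties

Neighboring stars may disagree. Boissonnat and Ghosh [7] traced this to flat, nearly cospherical sets of $d+2$ points, and removed those sets by weighting a well-separated sample. Aamari and Levrard [2] obtained an isotopic, minimax optimal estimator from random data by combining local PCA, thinning and weights. Attali and Lieutier [3] proved a homeomorphism theorem for projected stars under a protection condition, which they enforce by perturbation. On the negative side, special deterministic samples defeat the restricted and intrinsic Delaunay complexes in dimension at least three [5, 13].

Two probabilistic works are related to ours. Benjamini and Schramm [4] bounded the defects between random Delaunay complexes of conformal metrics by counting nearly cospherical sets, and we use the same counting idea. Leibon [11] derived the Gauss–Bonnet formula from random Delaunay triangulations.

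These works do not give the probability that the unmodified union of stars is wrong. To our knowledge, neither a limit law nor a lower bound was available for random samples.

### 1.3 The results

We answer the question of [1] negatively for the closed manifolds described in the abstract, even when the true dimension is given.

Section 2 counts the sets on which stars disagree and proves the lower bound for $d\ge3$ (Theorem 1). Section 3 shows that nothing else goes wrong on a surface. This gives an exact limit law, which depends neither on the density nor on $k$ in the range considered (Theorem 2). Section 4 gives examples, and the appendix contains the analysis of local PCA.

## 2 Lower bound on the number of spurious cycles

### 2.1 Hypotheses, definitions and notations

- $S\subset\mathbb R^D$ is a compact connected $C^\infty$ submanifold without boundary, of dimension $2\le d<D$. The sample $X=\{X_1,\dots,X_N\}$ is i.i.d. with a positive Lipschitz density $f$ on $S$.
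- $h=N^{-1/d}$ and $h_z=(Nf(z))^{-1/d}$. The unit $d$-ball has volume $v_d$. The letter $C$ denotes constants independent of $N$, and "w.h.p." means with probability tending to one. Complexes are abstract, and Betti numbers $\beta_i$ are taken over any fixed field.
- $T_z$ is the tangent space and $Q$ the second fundamental form at $z$. We write $Q(x)=Q(x,x)$, so that $S$ is locally the graph of $\frac12Q(\xi)+O(|\xi|^3)$ over $T_z$. The mean curvature vector is $H=\operatorname{tr}Q/d$. A point is *umbilic* if $Q(u)$ is the same for all unit vectors $u$.
- For $p\in X$, the set $V_p$ consists of $p$ and its $k$ nearest neighbors, the last one at distance $r_p$.
- $E_p$ is the span of the first $d$ principal axes of $V_p$ (*PCA case*), or else $E_p=T_p$ for all $p$ (*exact case*). Its orthogonal projector is $\pi_p$, and $\gamma_p=\|\pi_p-\pi_{T_p}\|$. When $\gamma_p<1$, $E_p$ is the graph of a linear map $\Gamma_p:T_p\to T_p^\perp$. We view such maps as $D\times D$ matrices.
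- A set belongs to $\mathrm{Del}(X)$ if it lies on the boundary of an open ball containing no sample point.

The two kinds of stars are indexed by $\omega\in\{0,1\}$. Put
$$q_p(y)=|\pi_p(y-p)|^2\quad(\omega=0),\qquad q_p(y)=|y-p|^2\quad(\omega=1).$$
Let $\tau\ni p$ be a $d$-simplex whose projection on $E_p$ is nondegenerate. There is a unique $c\in E_p$ such that
$$F_{p,\tau}(y)=q_p(y)-2\langle c,y-p\rangle$$
vanishes on $\tau$. We say that $p$ *accepts* $\tau$ if $\tau\subset V_p$ and $F_{p,\tau}\ge0$ on $V_p$.

- $K_0$ is generated by the $d$-simplices of $\mathrm{Del}(X)$ accepted by at least one vertex, with $\omega=0$. In the PCA case this is the complex of [1, §3.2] for the true dimension.
- $K_1$ is generated by the $d$-simplices accepted by at least one vertex, with $\omega=1$. By Lemma 2 below, these are w.h.p. the $d$-simplices of the tangential Delaunay complex with zero weights.

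Two hypotheses hold throughout.

**(H1)** $\liminf k/\ln N>1/|\ln(1-2^{-d})|$ and $k=o(\sqrt N)$. The value of $k$ proposed in [1] satisfies this.

**(H2)** *For $K_0$ only:* the umbilic points form a null set, or $S$ is a round sphere. This holds for analytic $S$, since a totally umbilic $S$ is a round sphere.

Fix $\eta\in(0,1/10)$ such that $\liminf (k/\ln N)\,|\ln(1-(\frac12-4\eta)^d)|>1$. Then fix a small $r_0$ such that, whenever $\gamma_p$ is small enough,
$$|\pi_p(y-p)|\ge(1-\eta)|y-p|\qquad\text{for }y\in S\cap B(p,r_0).\tag{1}$$

### 2.2 Theoretical study

We first describe the PCA error. In the PCA case with $d=2$, let $G_z:T_z\to T_z^\perp$ be the centered Gaussian matrix with the same covariance as
$$\tfrac2{\sqrt\pi}\big(Q(U)-\tfrac12H\big)U^{\mathsf T},\qquad U\text{ uniform in the unit disc of }T_z .$$
In all other cases let $G_z=0$.

**Lemma 1.** *Replace a fixed number of sample points by deterministic points of $S$, and put $\rho=(k/N)^{1/d}$.*

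*(a) Uniformly in these points, for each of them $p$ and all $s\ge0$,*
$$P\big(r_p\notin[\rho/C,C\rho]\big)\le CN^{-10},\qquad P(\gamma_p>sh)\le Ce^{-s^2/C}+CN^{-10}.$$

*(b) Let $z_1,\dots,z_m\in S$ be fixed and distinct. Suppose each deterministic point is within $O(h)$ of some $z_l$, and let $B_l\subset B(z_l,O(h))$ be balls. Condition on no random point falling in $\bigcup B_l$. Then the matrices $\Gamma_p/h_{z_l}$, for deterministic $p$ near $z_l$, converge jointly in law to $G_{z_l}$. The limit is the same matrix for all $p$ near $z_l$, and the $m$ limits are independent.*

The proof is in Appendix A. The next lemma uses the empty-ball idea behind the constant $1-2^{-d}$ of [1]. Let
$$\Omega_p=\{c\in E_p:\ q_p(y)\ge2\langle c,y-p\rangle\text{ for all }y\in V_p\}.$$

**Lemma 2.** *W.h.p., for all $p\in X$ and $c\in\Omega_p$, we have $r_p\le r_0$, $\gamma_p\le h\ln N$, $|c|\le h\ln N$, and*
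$$q_p(y)>2\langle c,y-p\rangle\qquad\text{for }y\in (X\setminus V_p)\cap B(p,r_0).$$
*If $\omega=1$, the last inequality holds on all of $X\setminus V_p$.*

*Proof.* Lemma 1(a) gives $r_p\le C\rho$ and the bound on $\gamma_p$ for all $p$. The set $\Omega_p$ is convex and contains $0$.

Suppose it contains $c$ with $|c|=t\le(\frac12-\eta)r_p$. Consider the points $y$ of the local graph over the ball of $T_p$ with center $\pi_{T_p}c$ and radius $(1-\eta)t$. They lie in $B(p,r_p)$ and satisfy
$$q_p(y)-2\langle c,y-p\rangle\le|y-p-c|^2-t^2<0 .$$
So none of them is a sample point.

For $t=(\frac12-\eta)r_p$, this ball contains one of $O(1)$ balls of radius $(\frac12-3\eta)r_p$ determined by $p$ and $r_p$. Given $p$ and $r_p$, the $k-1$ nearer neighbors are i.i.d., and each falls over such a ball with probability at least $(\frac12-4\eta)^d$. By the choice of $\eta$, the event has probability $o(1/N)$.

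Thus w.h.p. $|c|<(\frac12-\eta)r_p$ on every $\Omega_p$. The strict inequalities follow, using (1) when $\omega=0$. Finally, $t=h\ln N$ is excluded because the covering radius of $X$ is w.h.p. $O(h(\ln N)^{1/d})$. ∎

**Blocks.** Put $n=d+2$ and identify $T_z$ with $\mathbb R^d$. For unit vectors $u_1,\dots,u_n$, define the cofactors $\lambda_i$ by
$$\det(1,u_i,g_i)_{i\le n}=\sum_i\lambda_ig_i\qquad(g\in\mathbb R^n).$$
Then $\sum\lambda_i=0$ and $\sum\lambda_iu_i=0$. Also, $|\lambda_i|$ is $d!$ times the volume of the simplex omitting $u_i$.

Let $\sigma=\{y_1,\dots,y_n\}\subset X\cap B(y_1,r_0)$, listed by increasing sample index, and put $z=y_1$. Write $\pi_{T_z}(y_i-z)=h_z(x_i-x_1)$, where $|x_1|=\dots=|x_{n-1}|=R$. Set
$$u_i=\frac{x_i}{|x_i|},\qquad \delta=\lambda_n\frac{|x_n|^2-R^2}{h_z^2},\qquad o=z-h_zx_1+\tfrac12h_z^2Q(x_1).$$
Fix a large $L$. We call $\sigma$ *round* if $1/L\le R\le L$, $|\delta|\le L$ and all $|\lambda_i|\ge1/L$. A round set is a *block* if $B(o,Rh_z+h^{3/2})$ contains no other sample point. For a round set,
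$$y_i=o+h_zx_i+h_z^2w_i,\qquad w_i=\tfrac12Q(x_i)-Q(x_1,x_i)+O(h)\in T_z^\perp.\tag{2}$$

For a simplex $\tau$, let $o_\tau$ and $R_\tau$ be the center and radius of its smallest circumsphere, and put $\mathrm{pow}_\tau(y)=|y-o_\tau|^2-R_\tau^2$. Every facet $\tau=\sigma\setminus y_i$ of a round set satisfies
$$o_\tau=o+O(h^2),\qquad R_\tau=Rh_z+O(h^2),\qquad \mathrm{pow}_\tau(y_i)=O(h^4).\tag{3}$$
Indeed, $|y_j-o|^2=R^2h_z^2+O(h^4)$ for all $j$, so the component of $o_\tau-o$ parallel to $\tau$ is $O(h^3)$. Moreover, $o$ and $y_i$ are within $O(h^2)$ of $\operatorname{aff}\tau$. Together these facts give (3).

A block is *regular* if it belongs to $\mathrm{Del}(X)$ (required only for $\omega=0$) and there are nonzero numbers $s_1,\dots,s_n$ such that, for every $j$:

- $\sigma\subset V_{y_j}$, and the projection of $\sigma$ on $E_{y_j}$ has a unique affine dependence up to scale, with the signs of $\lambda$;
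- for $i\ne j$, the function $F_{y_j,\sigma\setminus y_i}$ is positive on $V_{y_j}\setminus\sigma$, and its value at $y_i$ has the sign of $\lambda_is_j$.

The facet $\sigma\setminus y_i$ of a regular block therefore lies in $K_\omega$ exactly when $\lambda_is_j>0$ for some $j\ne i$. A regular block is *split* if the $s_j$ take both signs. It is a *bubble* if all its facets lie in $K_\omega$. Every bubble is split.

To describe the limit of $s_j$, take a linear map $G:T_z\to T_z^\perp$ and put
$$e_{ji}=R^2Q(u_j,u_i)-\tfrac12R^2Q(u_i)+RGu_i,\qquad M=R^2\sum_i\lambda_iQ(u_i),$$
$$t_j=-\sum_i\lambda_i|e_{ji}|^2\quad(\omega=0),\qquad t_j=\langle e_{jj},M\rangle\quad(\omega=1).\tag{4}$$

**Lemma 3.** *Let $N\to\infty$, and let $\sigma$ be a block with fixed parameters $(z,R,u,\delta)$. Suppose that $\Gamma_p/h_z\to G$, $r_p\to0$ and $r_p/h\to\infty$ for each $p\in\sigma$. If $\omega=0$, suppose that $M\neq0$ or that $S$ is a round sphere.*

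*There is a number $\delta_0=\delta_0(z,R,u)$ with the following property. If no $\delta+\delta_0+t_j$ vanishes, then $\sigma$ is eventually regular, with $s_j\to\delta+\delta_0+t_j$.*

*Proof.* Fix $p=y_j$. The plane $E_p$ is the graph over $T_z$ of a map $h_zJ$, where $J\to Q(Ru_j-Ru_1,\cdot)+G$.

Write a point $y\in S$ within $O(h)$ of $z$ as $o+h_zx+h_z^2w$, with $x$ tangent and $w$ normal. Both are bounded. The affine functions of $\pi_py$ are exactly the affine functions of $x'=x+h_z^2J^{\mathsf T}w$, and
$$|\pi_p(y-o)|^2=h_z^2\big\langle x',(I+h_z^2J^{\mathsf T}J)^{-1}x'\big\rangle .$$
For $\omega=0$ we expand this expression. For $\omega=1$ we substitute $x=x'-h_z^2J^{\mathsf T}w$ in the linear term of $|x-x_j|^2+h_z^2|w-w_j|^2$. In both cases, $h_z^{-2}q_p$ differs by an affine function of $x'$ from
$$\Phi(y)=|x|^2-R^2+h_z^2g(y)+O(h^4),$$
where
$$g=|w|^2-|Jx-w|^2\quad(\omega=0),\qquad g=|w|^2+2\langle Jx_j-w_j,w\rangle\quad(\omega=1).$$

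Let $\tau=\sigma\setminus y_i$ with $i\neq j$. Then $h_z^{-2}F_{p,\tau}$ is $\Phi$ minus its interpolant on $\tau$ that is affine in $x'$. Since $\Phi=O(h^2)$ on $\sigma$, we get $h_z^{-2}F_{p,\tau}=|x|^2-R^2+O(h^2)$ for bounded $x$. This is positive outside the ball that defines the block. The vector $c$ in $F_{p,\tau}$ is $O(h)$, so (1) gives positivity at the more distant points of $V_p$.

The points $x_l'$ have an affine dependence $\lambda'=\lambda+O(h^2)$. Applying it to $F_{p,\tau}$ gives
$$h_z^{-4}\lambda_i'F_{p,\tau}(y_i)=h_z^{-2}\sum_l\lambda_l'\Phi(y_l)=\delta+\sum_l\lambda_lg(y_l)+O(h^2).$$
The middle expression does not depend on $i$, and we take it as $s_j$. By (2), $Jx_l-w_l\to e_{jl}$ and $2\sum\lambda_lw_l\to M$. This gives the stated limit, with $\delta_0=\lim\sum\lambda_l|w_l|^2$.

It remains to show that $\sigma\in\mathrm{Del}(X)$ when $\omega=0$. This is automatic on a round sphere. If $M\ne0$, the points $(x_l,w_l)$ converge to affinely independent points. The bounded numbers $h_z^{-4}(|y_l-o|^2-R^2h_z^2)$ can then be written as $2\langle a,x_l\rangle+2\langle b,w_l\rangle+\text{const}$, with $a\in T_z$ and $b\in T_z^\perp$ bounded. Hence $\sigma$ lies on a sphere with center $o+h_z^3a+h_z^2b$ and radius $Rh_z+O(h^2)$. This sphere is empty because $\sigma$ is a block. ∎

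Define two lengths,
$$\ell^{\rm sp}=\max_jt_j-\min_jt_j,\qquad \ell^{\rm bu}=\mathrm{Leb}\{s\in\mathbb R:\ \forall i\ \exists j\ne i,\ \lambda_i(s+t_j)>0\}.$$
For $\bullet\in\{\mathrm{sp},\mathrm{bu}\}$, put
$$\Lambda^\bullet=\frac1{2\,n!}\int_Sf(z)^{1-2/d}\int_0^\infty R^{d^2+d-3}e^{-v_dR^d}\int_{(\mathbb S^{d-1})^n}\mathbb E\,\ell^\bullet\ du\,dR\,dz.\tag{5}$$
Here $du$ is the product of surface measures, and the expectation is over $G=G_z$. The integral is finite, since $\ell^\bullet\le C(R^4+R^2\|G\|^2)$. Let $Z_L^{\rm sp}$ and $Z_L^{\rm bu}$ count the split blocks and the bubbles. Note that $Nh^2=N^{1-2/d}$.

**Lemma 4.** *Fix $L$. In expectation there are $O(Nh^2)$ round sets, $O(Nh^4)$ pairs of distinct intersecting round sets, and $o(Nh^2)$ irregular blocks. For every $m\ge1$,*
$$(Nh^2)^{-m}\,\mathbb E\big[Z_L^\bullet(Z_L^\bullet-1)\cdots(Z_L^\bullet-m+1)\big]\to(\Lambda_L^\bullet)^m,$$
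*where $\Lambda_L^\bullet\uparrow\Lambda^\bullet$ as $L\to\infty$.*

*Proof.* We use the spherical Blaschke–Petkantschin formula [14, Theorem 7.3.1]. For points $p_i=c+Ru_i$ of $\mathbb R^d$, it states that
$$dp_1\cdots dp_{d+1}=|\lambda_n|\,R^{d^2-1}\,dc\,dR\,du_1\cdots du_{d+1}.$$
Also $dx_n=\frac12|x_n|^{d-2}h_z^2|\lambda_n|^{-1}d\delta\,du_n$. The parameters of round sets therefore have intensity
$$(1+o(1))\,\frac{(Nf(z))^{1-2/d}}{2\,n!}\,R^{d^2+d-3}\,dz\,dR\,du\,d\delta,\tag{6}$$
uniformly. This proves the first bound.

By (3), any $d+1$ points of a round set confine the remaining point to a shell of volume $O(h^{d+2})$. A second round set meeting a given one has at least one new point. That point contributes $O(Nh^{d+2})=O(h^2)$, and each other new point contributes $O(Nh^d)=O(1)$. This proves the bound on pairs. The same bound $O(Nh^4)$ then holds for any fixed number $\geq2$ of round sets with connected intersection graph. Since $Nh^2\ge1$, families that are not disjoint contribute $o((Nh^2)^m)$ to the $m$-th factorial moment.

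For disjoint families we integrate against the $m$-fold product of (6). Fix parameters with distinct base points. The probability that all $m$ sets are blocks tends to $\prod_le^{-v_dR_l^d}$. Given this event, Lemma 1 provides the limits required by Lemma 3, in law and independently for the $m$ sets. For almost every $\delta$, the numbers $\delta+\delta_0+t_j$ are almost surely nonzero.

We must also check that $M\ne0$ for almost every $u$ when $z$ is not umbilic. Choose unit vectors $a,b$ with $Q(a)\ne Q(b)$. Take
$$(u_1,u_2,u_3,u_4)=(a,b,-a,-b),\tag{7}$$
and complete these to a spanning family. Then $\lambda$ is a nonzero multiple of $(1,-1,1,-1,0,\dots,0)$, so $M\neq0$. As $M$ is analytic in $u$, it is nonzero almost everywhere.

By (H2), Lemma 3 thus applies for almost all parameters. Dominated convergence gives the bound on irregular blocks and the limits of the moments. The constant $\Lambda_L^\bullet$ is (5) with $R$, $u$ and $\delta=s-\delta_0$ restricted to the round range. Monotone convergence finishes the proof. ∎

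The next lemma contains the geometric reason for the failure of $K_0$. On average, each vertex of a block favors the simplices through its own diagonal, so both triangulations of the block are kept.

**Lemma 5.** *Let $u_1,\dots,u_n$ be independent and uniform, and fix $R>0$ and any $G$.*

*(a) For $\omega=0$, with $A_d=\max_u\frac12\sum|\lambda_i|$,*
$$\mathbb E_u\,\ell^{\rm bu}\ \ge\ \frac{(d+1)!}{A_d\,d^{d+1}}\,R^4\Big(|\operatorname{tr}Q|^2+\big(1-\tfrac2d\big)|Q|^2\Big),$$
*where $|Q|$ is the Hilbert–Schmidt norm. For $d=2$ the right side is $\frac34R^4|H|^2$.*

*(b) For $\omega=1$, we have $\mathbb E_u\,\ell^{\rm bu}>0$ at every non-umbilic point.*

*Proof.* (a) Suppose $s+t_j>0$ for some $j$ with $\lambda_j<0$, and $s+t_{j'}<0$ for some $j'$ with $\lambda_{j'}>0$. Then $s$ is counted in $\ell^{\rm bu}$. Hence $\ell^{\rm bu}\ge\max_{\lambda_j<0}t_j-\min_{\lambda_j>0}t_j$. Comparing with weighted averages gives
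$$A_d\,\ell^{\rm bu}\ \ge\ -\sum_j\lambda_jt_j\ =\ R^4\sum_{i,j}\lambda_i\lambda_j|Q(u_i,u_j)|^2 .$$
The other terms of (4), including all those containing $G$, cancel because they are affine in $u_j$.

We treat one normal component of $Q$ at a time. By rotation invariance we may take it diagonal, with entries $\kappa_a$. Its contribution to the double sum is $\sum_{a,b}\kappa_a\kappa_bP_{ab}^2$, where
$$P_{ab}=\sum_i\lambda_iu_{ia}u_{ib}=\det\big(1,u_i,g_{ab}(u_i)\big),\qquad g_{ab}(v)=v_av_b-\tfrac1d\mathbf 1_{a=b}.$$
The constant function, the $d$ coordinates and $g_{ab}$ are orthogonal on the sphere. Expanding the squared determinant therefore gives $\mathbb EP_{ab}^2=n!\,d^{-d}\,\mathbb Eg_{ab}^2$. Moreover,
$$\mathbb Eg_{ab}^2=\frac1{d(d+2)}\quad(a\ne b),\qquad \mathbb Eg_{aa}^2=\frac{2-2/d}{d(d+2)}.$$
Summing gives the inequality. For $d=2$, $\frac12\sum|\lambda_i|$ is twice the area of a quadrilateral inscribed in the unit circle, so $A_2=4$.

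(b) In configuration (7), $t_1+t_3-t_2-t_4$ is a nonzero multiple of $|Q(a)-Q(b)|^2$. By permutation symmetry, no difference $t_i-t_j$ with $i\ne j$ vanishes identically in $u$. By analyticity, the $t_j$ are almost surely distinct. When $-s$ lies between the second smallest and the second largest of them, each sign occurs at least twice among the $s+t_j$. Every such $s$ is counted in $\ell^{\rm bu}$. ∎

**Theorem 1.** *Let $d\ge3$ and assume (H1)–(H2). In both the PCA and exact cases, for every $\varepsilon>0$, w.h.p.*
$$\beta_d(K_\omega)\ge(\Lambda^{\rm bu}-\varepsilon)\,N^{1-2/d}.$$
*For $K_0$ we have $\Lambda^{\rm bu}>0$. For $K_1$ we have $\Lambda^{\rm bu}>0$ unless $S$ is a round sphere.*

*Proof.* By Lemma 4 and Chebyshev's inequality, $Z_L^{\rm bu}/(Nh^2)\to\Lambda_L^{\rm bu}$ in probability. Only $o_P(Nh^2)$ bubbles meet another bubble. The rest give vertex-disjoint $d$-spheres in a $d$-dimensional complex, and so give independent homology classes. Now take $L$ large. Positivity follows from Lemma 5, since $Q\not\equiv0$ on a closed submanifold. ∎

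## 3 Limit law for surfaces

In this section $d=2$. We show that blocks account for all the errors. This requires an estimate valid for arbitrarily thin triangles.

### 3.1 Localization of the errors

**Lemma 6.** *There is a constant $C_0$ with the following property. Let $\tau\ni p$ be a triangle with vertices on $S$, and let $E_p$ be any plane such that $\alpha=R_\tau+\gamma_p$ is small enough. Then:*

- *the plane of $\tau$ makes an angle $O(R_\tau)$ with $T_p$;*
- *$|F_{p,\tau}-\mathrm{pow}_\tau|\le C_0\alpha^2R_\tau^2$ on $S\cap B(p,4R_\tau)$;*
- *$F_{p,\tau}>0$ on the rest of $S\cap B(p,r_0)$.*

*Proof.* Write $R=R_\tau$ and let $l$ be the longest side. The other two sides make angles $O(l)$ with $T_p$. The sine of the angle between them is $l/(2R)$. This proves the first claim.

For $y\in S\cap B(p,4R)$, write $y=o_\tau+x+\nu$, with $x$ parallel and $\nu$ orthogonal to $\tau$. The first claim gives $|\nu|=O(R^2)$. The plane $E_p$ is the graph over the plane of $\tau$ of a map $J=O(\alpha)$. Affine functions of $\pi_py$ are affine functions of $x'=x+J^{\mathsf T}\nu$.

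Let $e(y)=|y-p|^2-q_p(y)$, which is $O(\alpha^2R^2)$ on this set. On the plane of $\tau$, it is a quadratic form of norm $O(\alpha^2)$ in $x-x_p$, where $x_p=p-o_\tau$. We claim that its affine interpolant $\bar e$ on $\tau$ has gradient $O(\alpha^2R)$.

To see this, identify the plane with $\mathbb C$, with vertices $\zeta_1,\zeta_2,\zeta_3$ on the circle $|\zeta|=R$. The function $|\zeta|^2$ is constant on this circle. The function $\zeta^2$ agrees at the vertices with $\zeta^2-\prod_i(\zeta-\zeta_i)/\zeta$. After substituting $1/\zeta=\bar\zeta/R^2$, the latter is real-affine with gradient $O(R)$. The claim follows.

Now
$$F_{p,\tau}(y)=q_p(y)+2\langle x_p,x'-x_p\rangle+\bar e(x')=\mathrm{pow}_\tau(y)+2\langle Jx_p,\nu\rangle-e(y)+\bar e(x').$$
This gives the second claim. It also gives $|c|=R(1+O(\alpha^2))$, and the third claim then follows from (1). ∎

Put $\alpha_\tau=R_\tau+\max_{p\in\tau}\gamma_p$ and $\varepsilon_\tau=C_0\alpha_\tau^2R_\tau^2$. A sample triangle is a *candidate* if $R_\tau\le2h\ln N$ and $\mathrm{pow}_\tau\ge-\varepsilon_\tau$ on $X$. A pair $(\tau,y)$ is *critical* if $\tau$ is a candidate, $y\in X\setminus\tau$ and $\mathrm{pow}_\tau(y)\le\varepsilon_\tau$.

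Two facts hold on the event of Lemma 2.

**(F1)** *Every accepted triangle is a candidate.* First, $R_\tau\le2|c|$. For $\omega=1$ this holds because $\tau$ lies on a sphere of radius $|c|$. For $\omega=0$ it follows from (1), since the circumradius is the product of the sides over four times the area, and projection does not increase area. Lemmas 2 and 6 then give $\mathrm{pow}_\tau\ge-\varepsilon_\tau$ on $X$.

**(F2)** *A candidate in no critical pair belongs to $\mathrm{Del}(X)$ and is accepted by each of its vertices $p$, with $F_{p,\tau}>0$ on $V_p\setminus\tau$.* Its smallest circumsphere is empty, and Lemma 6 gives the positivity. Thus $c\in\Omega_p$, and Lemma 2 forces $\tau\subset V_p$.

**Lemma 7.** *For every $\varepsilon>0$ and all large $L$, the following holds with probability at least $1-\varepsilon-o(1)$: for every critical pair $(\tau,y)$, the set $\tau\cup\{y\}$ is a block.*

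*Proof.* Sort the critical pairs by powers of two $a>0$ and $b\ge1$, according to
$$ah/2<R_\tau\le ah,\qquad bh/2<\max\big(h,\max_{p\in\tau}\gamma_p\big)\le bh .$$
On the event of Lemma 2, only $a,b\le4\ln N$ occur.

The possible triples $\tau$ have measure $O(a^4h^4)$. Given $\tau$, the point $y$ lies over an annulus of area $O((a+b)^2a^2h^4)$. Given all four points, the ball $B(o_\tau,R_\tau/2)$ must be empty, which has probability at most $Ce^{-a^2/C}$. Combine this with Lemma 1(a) by the Cauchy–Schwarz inequality. Since $N^4h^8=1$, the expected number of pairs in the class is at most
$$Ca^6(a+b)^2e^{-a^2/C}\big(e^{-b^2/C}+N^{-5}\big).$$
Summing over classes, we may choose $A$ so that, outside probability $\varepsilon/2+o(1)$, all critical pairs satisfy $h/A\le R_\tau\le\alpha_\tau\le Ah$. In particular $|\mathrm{pow}_\tau(y)|=O(h^4)$.

The same volume count shows that the expected number of such quadruples with two points closer than $\theta h$ is $O(\theta)$. For small $\theta$, we exclude these at a further cost of $\varepsilon/2$.

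Take a remaining quadruple, and let $z$ be its first point. Apply Lemma 6 with $\omega=0$ and the plane $T_z$. In projection on $T_z$, the point $y$ has power $O(h^4)$ with respect to the circle through $\tau$, whose radius is of order $h$. The four points are separated, so all four projected triangles have area of order $h^2$.

Let $\xi_i$ be the projected points. For each omitted point, $|\det(1,\xi_i,|\xi_i|^2)|$ equals twice the area of the other three times the absolute power of that point with respect to their circle. All four powers are therefore $O(h^4)$. So the quadruple is round once $L\ge L(A,\theta)$.

By (3) and the candidate condition, $B(o,Rh_z-h^{3/2})$ is empty. By (6), the expected number of round sets with another sample point in the shell $\big||y-o|-Rh_z\big|\le h^{3/2}$ is $O(Nh^{5/2})=o(1)$. ∎

### 3.2 Topology of the complex

**Lemma 8.** *Let $N$ be large. Assume that:*

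- *the conclusions of Lemmas 2 and 7 hold;*
- *all blocks are regular and pairwise disjoint;*
- *no other sample point is within $h/\ln N$ of $X_1$.*

*Then $K_\omega$ is homotopy equivalent to the wedge of $S$ and $Z_L^{\rm bu}$ two-spheres. It is homeomorphic to $S$ if and only if $Z_L^{\rm sp}=0$.*

*Proof.* A block projects to a convex quadrilateral on the plane of each of its vertices. The sign of $s_j$ selects a diagonal. Within the block, $y_j$ accepts exactly the triangles that contain both $y_j$ and this diagonal.

In each block, choose a diagonal selected by at least two vertices. Both triangles on it then belong to $K_\omega$. Let $\Delta$ be generated by these triangles and by the triangles of $K_\omega$ that lie in no block. We show that $\Delta$ triangulates $S$.

*Stars.* By (F1), (F2) and regularity, whenever $p$ accepts $\tau$ we have $\tau\in K_\omega$ and $F_{p,\tau}>0$ on $V_p\setminus\tau$. Thus exactly two constraints are tight at each corner of the bounded polygon $\Omega_p$, which has $0$ in its interior. The normal cones at the corners are the angles at $p$ of the projected accepted triangles. These triangles therefore form a fan that makes one full turn around $p$.

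By (F2), the star of $p$ in $\Delta$ differs from this fan only within the block containing $p$, if there is one. There, an angle may be divided by a diagonal, or two angles may be merged. The result is again a fan. Hence every link is a cycle, and $\Delta$ is a closed surface.

*Covering.* Let $\psi:|\Delta|\to S$ be the natural map to $\mathbb R^D$ followed by nearest-point projection. By (F1) and Lemma 6, the star of $p$ lies on the graph over $E_p$ of a piecewise linear map with Lipschitz constant $o(1)$, obtained by extending the fan conically. Within distance $o(1)$ of $p$, the nearest-point projection has differential $\pi_p+o(1)$.

In graph coordinates, $\pi_p\circ\psi$ is therefore the identity plus a map with Lipschitz constant $o(1)$. So $\psi$ is injective on each star. By invariance of domain and compactness, it is a covering of $S$.

*Degree.* Suppose $\psi(x)=X_1$, where $x=\sum b_iy_i$ lies in a triangle $\tau=\{y_1,y_2,y_3\}$ not containing $X_1$. Then $|x-X_1|=O(h^2\ln^2N)$, so
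$$\mathrm{pow}_\tau(x)=-\sum_ib_i|x-y_i|^2\le-\frac{h^2}{4\ln^2N}.$$
It follows that $\mathrm{pow}_\tau(X_1)=\mathrm{pow}_\tau(x)+O(h^3\ln^3N)<-\varepsilon_\tau$, contrary to (F1). Hence $X_1$ has a single preimage, and $\psi$ is a homeomorphism.

*Remaining simplices.* The unused diagonal of a block is not an edge of $\Delta$, because it points strictly inside an angle of the fan at its endpoint. A block that is not split adds nothing to $\Delta$.

A split block adds this diagonal and one triangle on it, which is an elementary expansion. It adds the second triangle exactly when it is a bubble. That triangle is attached along a loop bounding the other three, so it adds a two-sphere to the wedge. In either case a side of the quadrilateral lies in three triangles, and $K_\omega$ is not a surface. ∎

**Theorem 2.** *Let $d=2$ and assume (H1)–(H2). In both the PCA and exact cases, $K_\omega$ is w.h.p. homotopy equivalent to a wedge of $S$ with two-spheres. Moreover,*
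$$\beta_2(K_\omega)-\beta_2(S)\ \xrightarrow{\ \text{law}\ }\ \mathrm{Poisson}(\Lambda^{\rm bu}),\qquad P(K_\omega\text{ is homeomorphic to }S)\to e^{-\Lambda^{\rm sp}},$$
*where*
$$\Lambda^\bullet=\frac{\pi^4}3\int_S\int_0^\infty R^3e^{-\pi R^2}\,\mathbb E_{u,G_z}\,\ell^\bullet\ dR\,dz.\tag{8}$$
*These constants depend neither on $f$ nor on $k$.*

*Proof.* Here $Nh^2=1$. By Lemma 4 and the method of factorial moments, $Z_L^\bullet$ converges in law to $\mathrm{Poisson}(\Lambda_L^\bullet)$. The isolation condition on $X_1$ fails with probability $O(\ln^{-2}N)$. By Lemmas 2, 4 and 7, all hypotheses of Lemma 8 thus hold with probability at least $1-\varepsilon-o(1)$ for large $L$. Let $N\to\infty$, then $L\to\infty$, then $\varepsilon\to0$. Formula (8) is (5), since $(2\pi)^4/48=\pi^4/3$. ∎

Let $\mathcal W(S)=\int_S|H|^2$ be the Willmore energy. Every closed surface in $\mathbb R^D$ satisfies $\mathcal W\ge4\pi$ (Willmore for $D=3$, Chen [8] in general).

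**Corollary 1.** *Under the hypotheses of Theorem 2, the complex $K_0$ satisfies $\Lambda^{\rm bu}\ge\frac34\mathcal W(S)\ge3\pi$. Consequently,*
$$\lim_{N\to\infty}P(K_0\text{ has the Betti numbers of }S)\ \le\ e^{-\frac34\mathcal W(S)}\ \le\ e^{-3\pi}\ <\ 10^{-4}.$$

*Proof.* Insert Lemma 5(a) in (8), and use $\int_0^\infty R^7e^{-\pi R^2}dR=3/\pi^4$. ∎

**Corollary 2.** *Let $S$ be a surface in $\mathbb R^3$ and consider $K_1$ in the exact case. There are universal constants $0<\mu^{\rm bu}\le\mu^{\rm sp}$, with $\mu^{\rm sp}\ge3/8$, such that*
$$\Lambda^\bullet=\frac{\mu^\bullet}4\int_S(\kappa_1-\kappa_2)^2=\mu^\bullet\big(\mathcal W(S)-2\pi\chi(S)\big).$$

*Proof.* In principal axes, $Q(u_j)=H+b\cos2\theta_j$ with $b=(\kappa_1-\kappa_2)/2$. Put $m=\sum\lambda_i\cos2\theta_i$. Up to a term independent of $j$,
$$t_j=R^4b^2\cdot\tfrac12m\cos2\theta_j .$$
So (8) gives $\Lambda^\bullet=\mu^\bullet\int b^2$, where $\mu^\bullet$ is the mean of $\ell^\bullet$ for the scores $\frac12m\cos2\theta_j$. It is positive by Lemma 5(b). The second expression follows from $b^2=H^2-\kappa_1\kappa_2$ and the Gauss–Bonnet theorem.

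Finally, $A_2=4$ gives $|m|\le4(\max_j\cos2\theta_j-\min_j\cos2\theta_j)$. The determinant expansion used in Lemma 5 gives $\mathbb Em^2=4!/8=3$. Hence $\mu^{\rm sp}\ge\mathbb Em^2/8=3/8$. ∎

## 4 Some examples

**The round two-sphere.** This is one of the test cases of [1]. With our definition of $\mathrm{Del}(X)$, which breaks no ties, the ambient condition removes no simplex. The number of extra spheres in $K_0$ has a Poisson limit with mean at least $3\pi>9$. For $K_1$ we have $M=0$, so $\Lambda^{\rm sp}=0$ and $K_1$ is w.h.p. a triangulation. The two kinds of stars therefore behave in opposite ways here.

**Surfaces of positive genus in $\mathbb R^3$.** Marques and Neves [12] proved that every such closed embedded surface has $\mathcal W\ge2\pi^2$. Two bounds follow.

- Under (H2), $K_0$ has the right Betti numbers with limiting probability at most $e^{-3\pi^2/2}<10^{-6}$.
- With exact tangent planes, $K_1$ is homeomorphic to $S$ with limiting probability at most $e^{-3\pi^2/4}<10^{-3}$.

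For fixed $L$, a bubble has diameter of order $N^{-1/2}$ and thickness $O(N^{-1})$, so it is easy to miss in a plot.

## 5 Conclusions and perspectives

Under (H1)–(H2), the Betti numbers of the complex of [1] are not consistent estimators. The obstruction remains for every $k$ in that range and for exact tangent planes. Some treatment of inconsistent stars, such as those of [2, 3, 7], is therefore needed even for noiseless random data. On surfaces the error is limited: $\beta_0$ and $\beta_1$ are w.h.p. correct, and the excess in $\beta_2$ is bounded in probability.

Two questions are left open.

- For $d\ge3$ we prove only a lower bound. Does $\beta_d(K_\omega)/N^{1-2/d}$ converge to $\Lambda^{\rm bu}$?
- What is the limit law when $k$ is of order $\sqrt N$, where the PCA bias can no longer be neglected?

## A Study of local PCA

*Proof of Lemma 1.* Write $y-p=\xi+\nu$ with $\xi\in T_p$ and $\nu\perp T_p$. A bar denotes an average over $V_p$. By (H1), $\rho^2=o(h)$. Also $\rho/\sqrt k=hk^{1/d-1/2}$.

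**Radius and covariance.** Since $k\ge\ln N/C$, binomial tail bounds give $\rho/C\le r_p\le C\rho$ outside probability $O(N^{-10})$, for large $C$. This is all that is needed in the exact case.

Let $A=\mathrm{Cov}(\xi)$ and $B=\mathrm{Cov}(\nu,\xi)$ be the empirical covariances. Suppose $A$ has an eigenvalue below $\varepsilon^2\rho^2$. By Chebyshev's inequality, half of the $\xi$ lie in a slab of width $4\varepsilon\rho$. They then lie in one of $O_\varepsilon(1)$ fixed slabs of width $8\varepsilon\rho$. Within radius $C\rho$, each slab holds $O(\varepsilon k)$ random points in expectation. The event therefore has probability $O_\varepsilon((C\varepsilon)^{k/3})$, which is $O(N^{-10})$ for small $\varepsilon$.

Outside these events, $A\ge\varepsilon^2\rho^2I$, $B=O(\rho^3)$ and $\mathrm{Cov}(\nu)=O(\rho^4)$. By the spectral gap (Davis–Kahan), $E_p$ is the graph of a map $\Gamma_p=O(\rho)$. Its invariance under the covariance matrix reads $B+\mathrm{Cov}(\nu)\Gamma_p=\Gamma_pA+\Gamma_pB^{\mathsf T}\Gamma_p$. Hence
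$$\Gamma_p=BA^{-1}+O(\rho^3).\tag{9}$$

**Tails.** Condition on all distances to $p$. This determines the indices in $V_p$ and leaves the random points independent. At distance $t$ we have $\xi=t\theta+O(t^3)$ and $\nu=\frac12t^2Q(\theta)+O(t^3)$, where the unit vector $\theta$ has density $1+O(t)$ with respect to the uniform law.

By oddness, the bounded variables $\xi/\rho$ and $\nu\xi^{\mathsf T}/\rho^3$ have conditional means $O(\rho)$. Apply Hoeffding's inequality to their averages. The deterministic points contribute $O(1/k)$. Outside a further probability $Ce^{-s^2/C}$, (9) gives
$$\|\Gamma_p\|\le C\big(\rho^2+(1+s)\rho/\sqrt k\big).$$
This proves (a). For $d\ge3$ it gives $\Gamma_p=o_P(h)$. That proves (b) for $d\ge3$, since the conditioning event has probability bounded below.

**The case $d=2$.** Let $p$ be within $O(h)$ of $z=z_l$, and put $r=h_z\sqrt{k/\pi}$. Here $\rho=o(k^{-1/2})$. The law of large numbers gives, in probability,
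$$r_p/r\to1,\qquad A/r^2\to I/4,\qquad \bar\nu/r^2\to H_z/4 .$$
The previous step gives $\bar\xi=O_P(r/\sqrt k)$. Define
$$g_p(y)=r^{-3}\big(\nu-\tfrac14r^2H_z\big)\xi^{\mathsf T}\,\mathbf 1_{|y-p|\le r}.$$

The sets $V_p$ and $X\cap B(p,r)$ differ by $o_P(k)$ points. Given the distances, the corresponding terms are independent and bounded, with means $O(\rho)$. Their total is thus $o_P(\sqrt k)$, and
$$B=\frac{r^3}k\Big(\sum_ig_p(X_i)+o_P(\sqrt k)\Big).$$

Define $g_z$ in the same way, in the frame at $z$. Both $N\mathbb Eg_p$ and $N\mathbb Eg_z$ are $O(k\rho)=o(\sqrt k)$. Since $|p-z|=o(r)$, we also have $N\mathbb E\|g_p-g_z\|^2=o(k)$. So $g_p$ may be replaced by $g_z$, and (9) becomes
$$\frac{\Gamma_p}{h_z}=\frac4{\sqrt{\pi k}}\sum_ig_z(X_i)+o_P(1).$$
This remains true after conditioning on an event of probability bounded below.

Under the conditioning in (b), the random points are still i.i.d., and the mean and covariance of the sum change by $O(1)$. The summands are bounded. The covariance of the sum, divided by $k$, converges to that of $(\frac12Q(U)-\frac14H)U^{\mathsf T}$. For distinct $z_l$ the supports are eventually disjoint, so the normalized cross-covariances vanish. The multivariate Lindeberg theorem now gives (b). ∎
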